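# A Short Proof of the Factorization Forms of Reweighted Quasi Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qin and Zhang obtained bilinear factorization forms for the weighted Schatten-$q$ norms with $q=1,1/2,2/3$ and for the weighted logarithmic norm. This paper derives all four forms from one determinant comparison and one scalar integral. The only matrix inequality assumed is that multiplication by a contraction cannot increase a singular value. The proof uses no manifold optimization, no majorization theorem and no unweighted factorization form, and it covers every exponent $q>0$.

**Keywords:** Robust principal component analysis; weighted Schatten-$q$ quasi norm; logarithmic quasi norm; bilinear factorization

## 1 Introduction

Robust principal component analysis separates a data matrix into a low-rank part and a sparse part [1]. Low rank is usually promoted by a penalty on the singular values, which are expensive to compute for a large matrix. A factorization form moves the penalty to two thin factors. The basic example [2] is
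$$\|X\|_*=\min_{X=AB^T}\tfrac12\left(\|A\|_F^2+\|B\|_F^2\right).$$
Analogous forms are known for the Schatten-$1/2$ and Schatten-$2/3$ quasi norms [3], for general exponents [4, 5], and for the logarithmic norm [6].

Weights reduce the shrinkage of large singular values. Iglesias et al. [7] factorized the weighted nuclear norm using superstochastic matrices and Birkhoff's theorem; see also [8, Proposition 2]. Wang et al. [9] treated weighted Schatten norms whose weights are prescribed functions of the singular values.

Qin and Zhang [10, Theorem 4.1] allowed arbitrary fixed weights $w_1\ge\dots\ge w_r>0$ and factorized four penalties of the ratios $\sigma_i(X)/w_i$. They first solve a minimization problem on the Stiefel manifold [10, Theorem 3.1], using Clarke subdifferentials, four lemmas on block structure and matrix roots, and rearrangement inequalities. For each penalty, they then apply this result twice and combine it with the corresponding unweighted form.

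Classical matrix analysis offers a second route. Put $C=AW^{-1}$, so that $X=CWB^T$. Two applications of the Gel'fand–Naimark theorem [11, Section III.4] give
$$\prod_{j=1}^k\frac{\sigma_{i_j}(X)}{w_{i_j}}\le\prod_{j=1}^k\sigma_j(C)\sigma_j(B),\qquad 1\le i_1<\dots<i_k\le r.$$
One then sorts the ratios, converts products to sums by the majorization theorem for convex functions, and separates the two factors by scalar inequalities. Arbitrary index sets are needed because the ratios need not decrease, so Horn's inequality for leading products does not suffice. This route is short only when those theorems are quoted without proof.

The proof below needs none of these stages. It borrows two devices. Truncating a factor and then comparing determinants is the idea behind Li and Mathias's proof of the multiplicative Lidskii theorem [12]. Writing a convex function as a mixture of hinge functions goes back to Hardy, Littlewood and Pólya [13]. Our key inequality, Lemma 3.1, also follows from the Gel'fand–Naimark theorem, and for $W=I$ it is the subadditivity under products of Nevanlinna's total logarithmic size [14]. We do not claim that inequality as new.

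The contributions of this paper are the following.

- We truncate both factors at once, at the fixed level $1$. This gives the key inequality in a few lines, with no index sets or sorting, and with no separate treatment of rectangular or singular factors.
- We show that rescaling and integrating this inequality gives the factorization forms directly, with the two factors already separated.
- We recover Theorems 3.1 and 4.1 of [10] without their restrictions on the exponents.

Section 2 records two elementary facts. Section 3 proves the key inequality, and Section 4 deduces the factorization forms.

## 2 Preliminaries

The singular values of $Y\in\mathbb R^{m\times n}$ are written $\sigma_1(Y)\ge\sigma_2(Y)\ge\cdots$, with $\sigma_i(Y)=0$ for all $i>\operatorname{rank}(Y)$. Fix $\epsilon>0$. For $q>0$, put
$$\|Y\|_{S_q}^q=\sum_{i=1}^{\min\{m,n\}}\sigma_i(Y)^q,\qquad \|Y\|_L^q=\sum_{i=1}^{\min\{m,n\}}\log\left(\sigma_i(Y)^q+\epsilon\right).$$
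Thus $\|\cdot\|_*=\|\cdot\|_{S_1}$ and $\|\cdot\|_F=\|\cdot\|_{S_2}$. A *contraction* is a matrix whose operator norm $\|\cdot\|_2$ is at most $1$. Throughout,
$$W=\operatorname{diag}(w_1,\dots,w_r),\qquad w_1\ge\dots\ge w_r>0,$$
so that $\sigma_i(W)=w_i$.

**Lemma 2.1.** *If $K$ and $L$ are contractions, then $\sigma_i(KML)\le\sigma_i(M)$ for all $i$.*

*Proof.* Recall the standard formula $\sigma_i(M)=\min\{\|M-Z\|_2:\operatorname{rank}(Z)<i\}$. If $Z$ attains the minimum, then $\operatorname{rank}(KZL)<i$ and $\|KML-KZL\|_2\le\sigma_i(M)$. ∎

For $x\ge0$, write $\log_+x=\log\max\{x,1\}$.

**Definition 2.1.** A function $f:[0,\infty)\to[0,\infty)$ is *admissible* if there is a measurable function $\kappa\ge0$ such that
$$f(x)=\int_0^\infty\log_+(x/t)\,\kappa(t)\,dt\qquad\text{for all }x\ge0.$$
In particular, $f(0)=0$.

**Lemma 2.2.** *For every $q>0$, the functions $x^q$ and $\log(1+x^q/\epsilon)$ are admissible.*

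*Proof.* Let $f$ be either function. Then $g(t)=tf'(t)$ equals $qt^q$ or $qt^q/(t^q+\epsilon)$, so $g'\ge0$ and $g(0+)=0$. Exchanging the order of integration gives
$$f(x)=\int_0^x\frac1u\int_0^u g'(t)\,dt\,du=\int_0^x\log(x/t)\,g'(t)\,dt.$$
Take $\kappa=g'$. ∎

## 3 Factorization Strategy

The idea is to build one square matrix whose singular values dominate those of both $X$ and $W$, and then take its determinant.

**Lemma 3.1.** *If $X=CWB^T$ with $C\in\mathbb R^{m\times r}$ and $B\in\mathbb R^{n\times r}$, then*
$$\sum_{i=1}^r\log_+\frac{\sigma_i(X)}{w_i}\le\sum_{i=1}^r\log_+\sigma_i(C)+\sum_{i=1}^r\log_+\sigma_i(B).$$

*Proof.* Write $C^TC=Q\operatorname{diag}(\sigma_i(C)^2)Q^T$ with $Q\in\mathbb R^{r\times r}$ orthogonal, and set
$$\hat C=Q\operatorname{diag}\left(\max\{\sigma_i(C),1\}\right)Q^T.$$
Then $\hat C$ is symmetric, $\hat C^2\succeq I$ and $\hat C^2\succeq C^TC$. Hence $\hat C^{-1}$ and $C\hat C^{-1}$ are contractions. Define $\hat B$ from $B$ in the same way, and let $M=\hat CW\hat B$. Since
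$$X=(C\hat C^{-1})\,M\,(B\hat B^{-1})^T,\qquad W=\hat C^{-1}M\hat B^{-1},$$
Lemma 2.1 gives $\max\{\sigma_i(X),w_i\}\le\sigma_i(M)$. Therefore
$$\prod_{i=1}^r\max\{\sigma_i(X),w_i\}\le|\det M|=\det\hat C\cdot\det\hat B\cdot\prod_{i=1}^rw_i.$$
Divide by $\prod_i w_i$ and take logarithms. ∎

The next theorem contains [10, Theorem 3.1], which assumes that $(2-q)/q$ is a nonnegative integer in the first inequality and that $q\in\{1,1/2\}$ in the second. It is not needed in Section 4.

**Theorem 3.1.** *Let $P\in\mathbb R^{r\times s}$ have orthonormal columns, and let $\Sigma\in\mathbb R^{s\times s}$ be diagonal with $\Sigma_{11}\ge\dots\ge\Sigma_{ss}>0$. For every $q>0$,*
$$\|W^{-1}P\Sigma\|_{S_q}^q\ge\sum_{i=1}^s\left(\frac{\Sigma_{ii}}{w_i}\right)^q,\qquad \|W^{-1}P\Sigma\|_L^q\ge\sum_{i=1}^s\log\left(\left(\frac{\Sigma_{ii}}{w_i}\right)^q+\epsilon\right).$$

*Proof.* Let $Y=W^{-1}P\Sigma$ and $t>0$. Lemma 3.1, applied to $P\Sigma/t=I_rW(Y/t)$, gives
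$$\sum_{i=1}^s\log_+\frac{\Sigma_{ii}/w_i}{t}\le\sum_{i=1}^s\log_+\frac{\sigma_i(Y)}{t}.$$
Integrate against $\kappa(t)\,dt$ for each function in Lemma 2.2. In the logarithmic case, add $s\log\epsilon$ to both sides. ∎

## 4 Factorization Forms of Weighted Quasi Norms

**Definition 4.1.** For $X\in\mathbb R^{m\times n}$ with $\operatorname{rank}(X)\le r$, put
$$\|X\|_{S_q,W}^q=\sum_{i=1}^{\operatorname{rank}(X)}\left(\frac{\sigma_i(X)}{w_i}\right)^q,\qquad \|X\|_{L,W}^{1/2}=\sum_{i=1}^{\min\{m,n\}}\log\left(\left(\frac{\sigma_i(X)}{w_i}\right)^{1/2}+\epsilon\right),$$
where $\sigma_i(X)/w_i$ is read as $0$ for $i>r$.

Each zero singular value contributes $\log\epsilon$ to a logarithmic norm. To account for these terms, let
$$\delta=\tfrac12\left(\min\{m,r\}+\min\{n,r\}\right)-\min\{m,n\}.$$
In [10, Definition 4.1], the weighted logarithmic norm is defined for $r=\min\{m,n\}$, in which case $\delta=0$.

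**Theorem 4.1.** *Let $X\in\mathbb R^{m\times n}$ with $\operatorname{rank}(X)\le r$. Let $f$ be admissible, and let $\alpha,\beta>0$ with $\alpha+\beta=1$. Then*
$$\sum_{i=1}^rf\left(\frac{\sigma_i(X)}{w_i}\right)=\min_{X=AB^T}\ \sum_{i=1}^r\Big[\alpha f\big(\sigma_i(AW^{-1})^{1/\alpha}\big)+\beta f\big(\sigma_i(B)^{1/\beta}\big)\Big],\tag{$\ast$}$$
*where $A\in\mathbb R^{m\times r}$ and $B\in\mathbb R^{n\times r}$. In particular:*

(1) $\displaystyle\|X\|_{S_1,W}=\min_{X=AB^T}\tfrac12\left(\|AW^{-1}\|_F^2+\|B\|_F^2\right)$;

(2) $\displaystyle\|X\|_{S_{1/2},W}^{1/2}=\min_{X=AB^T}\tfrac12\left(\|AW^{-1}\|_*+\|B\|_*\right)$;

(3) $\displaystyle\|X\|_{S_{2/3},W}^{2/3}=\min_{X=AB^T}\tfrac13\left(\|AW^{-1}\|_F^2+2\|B\|_*\right)$;

(4) $\displaystyle\|X\|_{L,W}^{1/2}+\delta\log\epsilon=\min_{X=AB^T}\tfrac12\left(\|AW^{-1}\|_L^1+\|B\|_L^1\right)$.

*Proof.* We first exhibit a pair that gives equality in $(\ast)$. Let $X=U\Sigma V^T$ be a compact singular value decomposition, and let $D=\operatorname{diag}(\sigma_i(X)/w_i)_{i\le\operatorname{rank}(X)}$. Take
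$$A=\begin{bmatrix}UD^\alpha&0\end{bmatrix}W,\qquad B=\begin{bmatrix}VD^\beta&0\end{bmatrix},$$
with $A=0$ and $B=0$ if $X=0$. Then $AB^T=X$. Up to order, the nonzero singular values of $AW^{-1}$ and $B$ are the diagonal entries of $D^\alpha$ and $D^\beta$, so equality holds.

Now let $X=AB^T$ be any factorization, and put $C=AW^{-1}$. For $t>0$, apply Lemma 3.1 to
$$X/t=(C/t^\alpha)\,W\,(B/t^\beta)^T.$$
Since $\log_+(c/t^\alpha)=\alpha\log_+(c^{1/\alpha}/t)$, and likewise for $\beta$, we obtain
$$\sum_{i=1}^r\log_+\frac{\sigma_i(X)/w_i}{t}\le\sum_{i=1}^r\left[\alpha\log_+\frac{\sigma_i(C)^{1/\alpha}}{t}+\beta\log_+\frac{\sigma_i(B)^{1/\beta}}{t}\right].$$
Integrating against $\kappa(t)\,dt$ completes the proof of $(\ast)$.

The four conclusions are the following instances, in which $f$ is admissible by Lemma 2.2.

| Conclusion | $f(x)$ | $(\alpha,\beta)$ | $\alpha f(c^{1/\alpha})+\beta f(b^{1/\beta})$ |
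|---|---|---|---|
| (1) | $x$ | $(\frac12,\frac12)$ | $\frac12(c^2+b^2)$ |
| (2) | $x^{1/2}$ | $(\frac12,\frac12)$ | $\frac12(c+b)$ |
| (3) | $x^{2/3}$ | $(\frac13,\frac23)$ | $\frac13(c^2+2b)$ |
| (4) | $\log(1+x^{1/2}/\epsilon)$ | $(\frac12,\frac12)$ | $\frac12\log(1+c/\epsilon)+\frac12\log(1+b/\epsilon)$ |

For (4), add $\frac12(\min\{m,r\}+\min\{n,r\})\log\epsilon$ to both sides of $(\ast)$. ∎

**Remark 4.1.** Conclusions (1)–(4) are [10, Theorem 4.1], where (4) is printed without $\delta\log\epsilon$. The printed formula is therefore exact when $r=\min\{m,n\}$. It is also exact for every $r$ if all three logarithmic sums are taken over $r$ terms, as one sees by adding $r\log\epsilon$ in the last step instead. With the sums as defined above, the constant is necessary, as $X=0$ shows. It does not affect the minimizers.

**Remark 4.2.** Let $q,q_1,q_2>0$ satisfy $1/q=1/q_1+1/q_2$. Taking $f(x)=x^q$, $\alpha=q/q_1$ and $\beta=q/q_2$ in $(\ast)$ gives the weighted version of the forms in [4, 5]:
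$$\frac1q\|X\|_{S_q,W}^q=\min_{X=AB^T}\left(\frac1{q_1}\|AW^{-1}\|_{S_{q_1}}^{q_1}+\frac1{q_2}\|B\|_{S_{q_2}}^{q_2}\right).$$
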